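\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bm}{\mathbf}
\newcommand{\cm}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\dist}{dist}

\title{A SHORT PROOF OF LOCAL LINEAR CONVERGENCE IN MATRIX REGRESSION WITH SHARED SUBSPACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local linear convergence theorem of Wang, Zhang, Li and Zhang for scaled gradient descent in multi-individual matrix regression. Each iteration solves four least-squares problems whose design operators are nearly isometric. One perturbation bound for these operators replaces the separate calculations for the four factors, and an orthogonal projection argument compares the parameter distance with the tensor error. We obtain the original contraction rate and statistical error, with explicit universal constants. The printed statement needs corrections to its step size, noise level and initialization radius, and we show by examples that each is necessary. Under bounded condition numbers, the same argument recovers the larger printed radius when the initial error and the noise are also controlled for each individual.
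\end{abstract}

\noindent\textit{MSC2020 subject classifications:} Primary 62J05; secondary 62H12, 90C26.

\noindent\textit{Keywords and phrases:} Homogeneity pursuit, Least squares, Matrix data, Scaled gradient descent.

\section{Introduction}

\subsection{Scaled Gradient Descent with Shared and Individual Factors}

When related matrix regressions are observed for many individuals, one can pool the data by requiring the coefficient matrices to have common row and column spaces. \citet{WZLZ}, abbreviated WZLZ below, do this with the model $\bm B_i=\bm C\bm L_{1i}\bm L_{2i}^\top\bm R^\top$, which they fit by scaled gradient descent. Their central result, Theorem 3.3, states that the iterates converge linearly up to a statistical error, at a rate that does not depend on the conditioning of the coefficients. Their sparse extension and model-specific upper bounds build on this theorem and its proof.

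That proof treats the four factors separately. It imports two lists of perturbation inequalities, carries alignment matrices through each update, and bounds five remainder terms in an expansion of the coefficient tensor. It also needs the parameter distance to be bounded by the tensor error, which is stated there without proof.

Most of this work can be avoided. The coefficient tensor is linear in each factor, and each scaled gradient is the least-squares fit of the loss gradient by the corresponding linear map. The weights in the distance of WZLZ are exactly those that make the four maps isometries at the truth. Near the truth, their pseudoinverses are therefore close to their adjoints, and the usual calculation for gradient descent applies to all factors at once. Our contributions are as follows.
\begin{itemize}
\item[1.] We prove both conclusions of the theorem, for the same algorithm, distance and gradient assumptions. The complete argument, including the comparison between distance and error, is in Appendices \ref{sec:main} and \ref{sec:prop}. It uses only elementary linear algebra.
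\item[2.] We correct the side conditions, since the theorem is false as printed. The step size must be the one used in the original proof, the statistical error must fit inside the basin of attraction, and the radius of the basin must account for the individual signals. Under the two gradient assumptions, none of these three conditions can be relaxed in general by more than a constant factor.
\item[3.] We show that, for bounded condition numbers, the printed radius becomes valid once each individual has small initial error and noise. This radius can grow with the number of individuals.
\end{itemize}

\subsection{Related Literature}

The closest earlier analyses, apart from WZLZ, are those of \citet{TMC} for matrices and \citet{TMPTC} for Tucker tensors. The weighted distance, its comparison with the reconstruction error in those models, the invariance of the algorithm under changes of basis, and the plan of contracting the distance by induction all come from these papers. We keep that plan and simplify the estimates it requires. The restricted correlated gradient condition is due to \citet{HWZ}. Related convergence theorems appear in \citet{ZFZW} and \citet{LZLW}. Theorem 1 of the former, which concerns two factors, already has step size and noise conditions of the form used here.

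It is known that preconditioners of this type are diagonal blocks of a least-squares Hessian \citep{KM,TMPTC,GPY}. \citet{DJ} and \citet{DJL} study methods preconditioned by the full Jacobian of a general parameterization, and \citet{CX} analyze unscaled gradient descent through an equivalent locally convex problem. Our use of successive projections follows the idea behind the error decomposition for the sequentially truncated higher-order singular value decomposition \citep{VVM}; here the projections serve to construct the alignment matrices.

\subsection{Notation}

We identify a tensor $\cm X$ with its list of slices $\bm X_1,\dots,\bm X_n$. Its first two unfoldings are $\cm X_{(1)}=[\bm X_1,\dots,\bm X_n]$ and $\cm X_{(2)}=[\bm X_1^\top,\dots,\bm X_n^\top]$. The symbols $\|\cdot\|_\F$, $\|\cdot\|$ and $\sigma_j(\cdot)$ stand for the Frobenius norm, the operator norm and the $j$-th largest singular value. The constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal.

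\subsection{Outline of the Paper}

Section \ref{sec:model} recalls the model and the distance. Section \ref{sec:method} puts the algorithm in least-squares form and states the convergence theorems. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Model Framework}\label{sec:model}

\subsection{Tensor Parameterization}

Individual $i\in\{1,\dots,n\}$ supplies $m_i$ observations $(\bm X_{ij},Y_{ij})$ with $\bm X_{ij}\in\mathbb R^{p_1\times p_2}$. The loss $\mathcal L(\bm B_i;\bm X_{ij},Y_{ij})$ is differentiable in $\bm B_i$. In WZLZ it has the generalized linear form $g(\langle\bm X_{ij},\bm B_i\rangle)-Y_{ij}\langle\bm X_{ij},\bm B_i\rangle$, which the convergence proof does not need. The coefficients are
\[
\bm B_i=\bm C\bm G_i\bm R^\top,\qquad \bm G_i=\bm L_{1i}\bm L_{2i}^\top,
\]
where $\bm C\in\mathbb R^{p_1\times K_1}$, $\bm R\in\mathbb R^{p_2\times K_2}$, $\bm L_{1i}\in\mathbb R^{K_1\times r}$ and $\bm L_{2i}\in\mathbb R^{K_2\times r}$. We group the parameters into four blocks,
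\[
\Th=(\Th_1,\Th_2,\Th_3,\Th_4)=\bigl(\bm C,\ \bm R,\ \{\bm L_{1i}\}_{i=1}^n,\ \{\bm L_{2i}\}_{i=1}^n\bigr).
\]
The tensor $\cm B=\cm B(\Th)$ with slices $\bm B_i$ is linear in each block.

The true tensor $\cm B^*$ has slices of rank $r$ and unfoldings of ranks $K_1$ and $K_2$. Let the diagonal matrices $\Sg_C,\Sg_R$ contain the nonzero singular values of the unfoldings, and let $\bm C^*,\bm R^*$ contain the corresponding left singular vectors. Take compact singular value decompositions $\bm G_i^*=\bm C^{*\top}\bm B_i^*\bm R^*=\bm U_i\Sg_i\bm V_i^\top$, and set $\bm L_{1i}^*=\bm U_i\Sg_i^{1/2}$ and $\bm L_{2i}^*=\bm V_i\Sg_i^{1/2}$. This defines $\Th^*$, and
\begin{equation}\label{eq:gram}
\cm G^*_{(1)}\cm G^{*\top}_{(1)}=\Sg_C^2,\qquad \cm G^*_{(2)}\cm G^{*\top}_{(2)}=\Sg_R^2.
\end{equation}
The shared, individual and overall signal strengths are
\[
\us=\min\{\sigma_{K_1}(\Sg_C),\sigma_{K_2}(\Sg_R)\},\qquad s_i=\sigma_r(\Sg_i),\qquad \sigma_*=\min\{\us,s_1,\dots,s_n\}.
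\]

\subsection{Identification}

For invertible $\bm Q_1,\bm Q_2,\bm P_1,\dots,\bm P_n$, the parameter
\begin{equation}\label{eq:gauge}
\bigl(\bm C\bm Q_1,\ \bm R\bm Q_2,\ \{\bm Q_1^{-1}\bm L_{1i}\bm P_i\},\ \{\bm Q_2^{-1}\bm L_{2i}\bm P_i^{-\top}\}\bigr)
\end{equation}
has the same tensor as $\Th$. We call it a \emph{representative} of $\Th$. Equip the parameter space, and each of its blocks, with the Euclidean norm
\[
|\Th|^2=\|\bm C\Sg_C\|_\F^2+\|\bm R\Sg_R\|_\F^2+\sum_{i=1}^n\Bigl(\|\bm L_{1i}\Sg_i^{1/2}\|_\F^2+\|\bm L_{2i}\Sg_i^{1/2}\|_\F^2\Bigr).
\]
For linear maps from parameters to tensors, all adjoints, singular values and operator norms refer to $|\cdot|$ and $\|\cdot\|_\F$. Given $\Th$, write $\cm E=\cm B-\cm B^*$, $\De=\Th-\Th^*$, $d=|\De|$, and
\[
d_i^2=\|(\bm L_{1i}-\bm L_{1i}^*)\Sg_i^{1/2}\|_\F^2+\|(\bm L_{2i}-\bm L_{2i}^*)\Sg_i^{1/2}\|_\F^2.
\]
The distance $\dist(\Th,\Th^*)$ of WZLZ is the infimum of $d$ over all representatives of $\Th$.

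\begin{proposition}[Error Controls Distance]\label{prop:dist}
Suppose that $\|\cm E\|_\F\le\us/4$ and $\|\bm E_i\|_\F\le s_i/4$ for all $i$. Then some representative of $\Th$ satisfies
\[
d^2\le2\|\cm E\|_\F^2\qquad\text{and}\qquad d_i^2\le2\|\bm E_i\|_\F^2\quad\text{for all }i.
\]
\end{proposition}

A reverse inequality is obtained in \eqref{eq:linear}, in the course of the convergence proof.

\section{Estimation Methodology}\label{sec:method}

\subsection{Scaled Gradient Descent as Least Squares}

Let $\cm Z$ and $\cm H$ be the sample and population gradients at $\cm B$, with slices
\[
\bm Z_i=\sum_{j=1}^{m_i}\nabla\mathcal L(\bm B_i;\bm X_{ij},Y_{ij}),\qquad \bm H_i=m_i\,\mathbb E\nabla\mathcal L(\bm B_i;\bm X_{ij},Y_{ij}),
\]
where the expectation is taken with $\bm B_i$ fixed. Put $\bm C_i=\bm C\bm L_{1i}$, $\bm R_i=\bm R\bm L_{2i}$, $\widetilde{\bm C}^\top=[\bm G_1\bm R^\top,\dots,\bm G_n\bm R^\top]$ and $\widetilde{\bm R}^\top=[\bm G_1^\top\bm C^\top,\dots,\bm G_n^\top\bm C^\top]$. Algorithm 1 of WZLZ iterates $\Th^{(t+1)}=(\Th^{(t)})^+$, where
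\begin{equation}\label{eq:alg}
\begin{aligned}
\bm C^+&=\bm C-\eta\,\cm Z_{(1)}\widetilde{\bm C}(\widetilde{\bm C}^\top\widetilde{\bm C})^{-1},&
\bm L_{1i}^+&=\bm L_{1i}-\eta(\bm C^\top\bm C)^{-1}\bm C^\top\bm Z_i\bm R_i(\bm R_i^\top\bm R_i)^{-1},\\
\bm R^+&=\bm R-\eta\,\cm Z_{(2)}\widetilde{\bm R}(\widetilde{\bm R}^\top\widetilde{\bm R})^{-1},&
\bm L_{2i}^+&=\bm L_{2i}-\eta(\bm R^\top\bm R)^{-1}\bm R^\top\bm Z_i^\top\bm C_i(\bm C_i^\top\bm C_i)^{-1}.
\end{aligned}
\end{equation}

Let $J_k=J_k(\Th)$ be the linear map that sends $\bm h$ to the tensor obtained from $\cm B(\Th)$ by substituting $\bm h$ for the $k$-th block. For instance, $(J_1\bm h)_{(1)}=\bm h\widetilde{\bm C}^\top$ and $(J_3\bm h)_i=\bm C\bm h_i\bm R_i^\top$. The inverses in \eqref{eq:alg} exist exactly when all four maps are injective, and the normal equations show that \eqref{eq:alg} is the single formula
\begin{equation}\label{eq:ls}
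\Th_k^+=\Th_k-\eta\,\mathop{\arg\min}_{\bm h}\|J_k\bm h-\cm Z\|_\F,\qquad k=1,\dots,4.
\end{equation}

A transformation $T$ of the form \eqref{eq:gauge} acts on block $k$ by an invertible linear map $T_k$ and preserves $\cm B(\cdot)$. Hence $J_k(T\Th)T_k=J_k(\Th)$, and \eqref{eq:ls} gives $(T\Th)^+=T(\Th^+)$. We may therefore analyze each step at any representative we like.

\subsection{Algorithm Computational Guarantees}

The following two assumptions are those of WZLZ.

\begin{assumption}[Restricted Correlated Gradient Condition]\label{as:rcg}
There are $0<\alpha_i\le\beta_i$ such that, for all $\Th$ and $i$,
\[
\langle\bm H_i,\bm E_i\rangle\ge\frac{m_i\alpha_i}{2}\|\bm E_i\|_\F^2+\frac{1}{2m_i\beta_i}\|\bm H_i\|_\F^2.
\]
\end{assumption}

\begin{assumption}[Gradient Stability]\label{as:stab}
There are $\phi,\xi_C,\xi_R,\xi_{1i},\xi_{2i}\ge0$ such that, wherever \eqref{eq:alg} is defined, the tensor $\cm N=\cm Z-\cm H$ satisfies
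\begin{align*}
\|\cm N_{(1)}\widetilde{\bm C}(\widetilde{\bm C}^\top\widetilde{\bm C})^{-1/2}\|_\F^2&\le\phi\|\cm E\|_\F^2+\xi_C,\\
\|\cm N_{(2)}\widetilde{\bm R}(\widetilde{\bm R}^\top\widetilde{\bm R})^{-1/2}\|_\F^2&\le\phi\|\cm E\|_\F^2+\xi_R,\\
\|(\bm C^\top\bm C)^{-1/2}\bm C^\top\bm N_i\bm R_i(\bm R_i^\top\bm R_i)^{-1/2}\|_\F^2&\le\phi\|\bm E_i\|_\F^2+\xi_{1i},\\
\|(\bm R^\top\bm R)^{-1/2}\bm R^\top\bm N_i^\top\bm C_i(\bm C_i^\top\bm C_i)^{-1/2}\|_\F^2&\le\phi\|\bm E_i\|_\F^2+\xi_{2i}.
\end{align*}
\end{assumption}

Set $a=\min_im_i\alpha_i$, $b=\max_im_i\beta_i$ and $\xi=\xi_C+\xi_R+\sum_i(\xi_{1i}+\xi_{2i})$, so that $a\le b$. In the notation of WZLZ, $a=\underline\alpha m$ and $b=\bar\beta m$, where $m$ is the average sample size. Let $\Pi_k$ be the orthogonal projection onto the range of $J_k$. The left sides in Assumption \ref{as:stab} are the squared norms of $\Pi_1\cm N$, $\Pi_2\cm N$, $(\Pi_3\cm N)_i$ and $(\Pi_4\cm N)_i$. Summing each assumption therefore gives
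\begin{equation}\label{eq:summed}
\langle\cm H,\cm E\rangle\ge\frac a2\|\cm E\|_\F^2+\frac1{2b}\|\cm H\|_\F^2,\qquad
\sum_{k=1}^4\|\Pi_k\cm N\|_\F^2\le4\phi\|\cm E\|_\F^2+\xi.
\end{equation}

\begin{theorem}[Local Linear Convergence]\label{thm:main}
Let Assumptions \ref{as:rcg} and \ref{as:stab} hold with $\phi\le a^2/300$, and let $0<\eta\le1/(36b)$. Suppose that
\begin{equation}\label{eq:basin}
\dist(\Th^{(0)},\Th^*)\le\rho\quad\text{and}\quad\frac{300\,\xi}{a^2}\le\rho^2,\qquad\text{where }\rho=\frac{\sigma_*}{300}\sqrt{\frac ab}.
\end{equation}
Then all iterates are well defined and, for every $t\ge0$,
\begin{equation}\label{eq:rate}
\frac19\|\cm B^{(t)}-\cm B^*\|_\F^2\le\dist(\Th^{(t)},\Th^*)^2\le\Bigl(1-\frac{\eta a}8\Bigr)^t\dist(\Th^{(0)},\Th^*)^2+\frac{300\,\xi}{a^2}.
\end{equation}
\end{theorem}

For $\eta=1/(36b)$, the contraction factor is $1-\underline\alpha/(288\bar\beta)$ and the statistical error is $300\,\underline\alpha^{-2}m^{-2}\xi$. Thus \eqref{eq:rate} contains both conclusions of the theorem of WZLZ. The side conditions differ from the printed ones in three places.
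\begin{itemize}
\item \emph{Step size.} The printed statement has $\eta\asymp a/b$. Its proof takes $\eta\asymp1/b$, as we do.
\item \emph{Noise level.} The printed statement does not restrict $\xi$. Step 3 of its proof assumes $\xi\lesssim a^2\us^2$ in order to keep the iterates in the basin. That purpose requires $\xi/a^2\lesssim\rho^2$, as in \eqref{eq:basin}.
\item \emph{Radius.} The printed radius has $\us$ in place of $\sigma_*$. The proof, however, applies a matrix perturbation lemma to every individual, and that lemma needs an error small relative to $s_i$. The two radii have the same order when $\min_is_i\gtrsim\us$.
\end{itemize}
Section \ref{sec:examples} shows that all three changes are necessary. The last one matters when $\us\asymp\sqrt n$ and $s_i\asymp1$, as in the statistical applications of WZLZ. The next theorem covers that regime.

\begin{theorem}[Convergence under Individual Control]\label{thm:wide}
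There is a universal $c>0$ with the following property. Let $\chi=\max_i\|\bm B_i^*\|/s_i$, $\gamma=c\sqrt{a/b}$ and $\tau=\gamma\us/\chi$. Theorem \ref{thm:main} remains true if \eqref{eq:basin} is replaced by
\begin{equation}\label{eq:wide}
\frac{\dist(\Th^{(0)},\Th^*)^2+\xi/a^2}{\tau^2}+\frac{\|\bm B_i^{(0)}-\bm B_i^*\|_\F^2+(\xi_{1i}+\xi_{2i})/a^2}{s_i^2}\le\gamma^2\quad\text{for all }i.
\end{equation}
\end{theorem}

When $b/a$ and $\chi$ are bounded, the first fraction asks that $\dist(\Th^{(0)},\Th^*)\lesssim\us$ and $\xi\lesssim a^2\us^2$, which are the conditions used by WZLZ. The second asks the same of each individual, relative to its own signal $s_i$.

\section{Examples on the Necessity of the Conditions}\label{sec:examples}

\subsection{Linear Trace Regression}

Take $p_1=p_2=K_1=K_2=r=1$, $g(u)=u^2/2$, $m_i=m$, $X_{ij}=1$ and $B_i^*=1$. Then $\us=\sqrt n$, $\sigma_*=1$, and all true factors equal $1$. If $z_i$ is the average of $Y_{ij}-1$ over $j$, then $H_i=m(B_i-1)$ and $N_i=-mz_i$. Both assumptions hold with $a=b=m$, $\phi=0$ and $\xi=4m^2\sum_iz_i^2$. The updates are
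\[
C^+=C-\eta\frac{\sum_iZ_iG_i}{R\sum_iG_i^2},\qquad L_{1i}^+=L_{1i}-\eta\frac{Z_i}{CRL_{2i}},
\]
together with the formulas obtained by exchanging $C$ with $R$ and $L_{1i}$ with $L_{2i}$.

\begin{example}[Radius]
Let all $z_i=0$. Start with every factor equal to $1$, except that $L_{21}=-1$. The initial distance is at most $2$, an arbitrarily small fraction of $\us$ when $n$ is large. For any step size, the updates preserve the relations $C=R$ and $L_{21}=-L_{11}$. Hence $B_1^{(t)}=-(C^{(t)}L_{11}^{(t)})^2\le0$ for as long as the iterates are defined. Neither the tensor error nor the distance tends to zero, although there is no noise.
\end{example}

\begin{example}[Step Size and Noise Level]
Let $n=1$ and $z_1=z>0$, and start at $\Th^*$. After one step every factor equals $1+\eta mz$, so the printed tensor bound asserts that
\[
\{(1+\eta mz)^4-1\}^2\lesssim z^2.
\]
However small $z$ is, this forces $\eta\lesssim1/m=1/b$, which excludes $\eta\asymp a/b=1$ for large $m$. For any fixed value of $\eta m$ the bound also fails as $z\to\infty$, so a restriction on $\xi$ is needed.
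\end{example}

\subsection{General Differentiable Losses}

The noise condition in \eqref{eq:basin} reads $\xi\lesssim(a/b)\,a^2\sigma_*^2$. The next result shows that the factor $a/b$ cannot be removed by any argument based only on Assumptions \ref{as:rcg} and \ref{as:stab}. We do not claim this for the narrower class of generalized linear losses.

\begin{proposition}[Sharpness of the Noise Condition]\label{prop:sharp}
There is a universal $c_0>0$ such that, for every small $\nu>0$, some differentiable loss satisfies both assumptions with
\[
n=1,\qquad\us=\sigma_*=1,\qquad a\asymp1,\qquad b\asymp\nu^{-2},\qquad\phi=0,\qquad\xi=32\nu^2,
\]
and yet the iterates started at $\Th^*$ with any $0<\eta\le1/b$ leave the set $\{\dist(\Th,\Th^*)\le c_0\}$.
\end{proposition}

Here $\xi\asymp a^3/b$, while \eqref{eq:rate} would keep the iterates within distance $O(\nu)$ of the truth.

\section{Conclusion and Discussion}\label{sec:conclusion}

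The convergence theorem rests on two facts about the parameterization: the four maps $J_k$ are nearly isometric near the truth, and the tensor error controls the distance. Given these, the proof is the expansion of one square, and it no longer matters which factors are shared. The same calculation applies to any multilinear parameterization for which the two facts can be verified. We have not treated the hard thresholding algorithm of WZLZ, or the verification of Assumption \ref{as:stab} for particular sampling models.

\appendix

\section{Computational Convergence Analysis}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

There are three steps. The first two concern an arbitrary $\Th$ whose relative error
\[
\epsilon=\max\{d/\us,\ d_1/s_1,\dots,d_n/s_n\}
\]
is at most $1/16$. Note that $\epsilon\le d/\sigma_*$.

\medskip
\noindent\textit{Step 1.} (The four maps are nearly isometric)

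\noindent The matrices $\bm C$, $\bm R$, $\bm L_{1i}\Sg_i^{-1/2}$ and $\bm L_{2i}\Sg_i^{-1/2}$ are within $\epsilon$ of $\bm C^*$, $\bm R^*$, $\bm U_i$ and $\bm V_i$ in operator norm. From $\bm G_i-\bm G_i^*=(\bm L_{1i}-\bm L_{1i}^*)\bm L_{2i}^{*\top}+\bm L_{1i}(\bm L_{2i}-\bm L_{2i}^*)^\top$ we get
\begin{equation}\label{eq:core}
\|\bm G_i-\bm G_i^*\|_\F\le(2+d_i/s_i)\,d_i,
\end{equation}
so $\Sg_C^{-1}\cm G_{(1)}$ is within $(2+\epsilon)\epsilon=(1+\epsilon)^2-1$ of $\Sg_C^{-1}\cm G^*_{(1)}$. Now write
\[
(J_1\bm h)_{(1)}=[\bm h\Sg_C]\,(\Sg_C^{-1}\cm G_{(1)})(\bm I_n\otimes\bm R^\top),\qquad
(J_3\bm h)_i=\bm C\,[\bm h_i\Sg_i^{1/2}]\,(\bm L_{2i}\Sg_i^{-1/2})^\top\bm R^\top,
\]
and symmetrically for $J_2$ and $J_4$. The terms in square brackets are those that define $|\bm h|$. At $\Th^*$, the multiplier on their left has orthonormal columns and the multipliers on their right have orthonormal rows; see \eqref{eq:gram}. Thus each $J_k(\Th^*)$ is an isometry, and replacing the multipliers one at a time gives
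\begin{equation}\label{eq:iso}
\|J_k(\Th)-J_k(\Th^*)\|\le(1+\epsilon)^3-1\le4\epsilon.
\end{equation}

Every singular value $s$ of $J_k$ therefore satisfies $|s-1|\le4\epsilon\le1/4$, so the update is defined. The map $A_k=J_k(J_k^\top J_k)^{-1}$ has the same singular vectors as $J_k$ and the singular values $1/s$. Since $|1/s-s|\le3|s-1|$,
\begin{equation}\label{eq:pinv}
\|A_k\|\le4/3,\qquad\|A_k-J_k\|\le12\epsilon.
\end{equation}
Let $\Th^{[k]}$ take its first $k-1$ blocks from $\Th$ and the others from $\Th^*$. Multilinearity gives the exact telescoping identity
\begin{equation}\label{eq:tele}
\cm E=\sum_{k=1}^4J_k(\Th^{[k]})\De_k.
\end{equation}
The bound \eqref{eq:iso} also holds at $\Th^{[k]}$, so $\|A_k-J_k(\Th^{[k]})\|\le12\epsilon+8\epsilon=20\epsilon$. Define $A$ on the whole parameter space by $A\De=\sum_kA_k\De_k$. As $\sum_k|\De_k|\le2|\De|$, we obtain
\begin{equation}\label{eq:linear}
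\|A\|\le3,\qquad\|\cm E\|_\F\le3d,\qquad\|A\De-\cm E\|_\F\le40\epsilon d.
\end{equation}

\medskip
\noindent\textit{Step 2.} (One iteration)

\noindent The minimizer in \eqref{eq:ls} is $A_k^\top\cm Z$. Hence $\De^+=\De-\eta(A^\top\cm H+\bm w)$ with $\bm w=A^\top\cm N$, and
\[
|\De^+|^2\le d^2+\eta\bigl(-2\langle A\De,\cm H\rangle+18\eta\|\cm H\|_\F^2\bigr)+\eta\bigl(2d|\bm w|+2\eta|\bm w|^2\bigr).
\]
By \eqref{eq:summed} and $18\eta\le1/(2b)$, the first bracket is at most
\[
-a\|\cm E\|_\F^2-\frac1{2b}\|\cm H\|_\F^2+2\|A\De-\cm E\|_\F\|\cm H\|_\F\le-a\|\cm E\|_\F^2+2b\|A\De-\cm E\|_\F^2.
\]
Since $A_k^\top=A_k^\top\Pi_k$, the bounds \eqref{eq:summed} and \eqref{eq:pinv} give $|\bm w|^2\le8\phi\|\cm E\|_\F^2+2\xi$. Using $2\eta\le1/a$ and $\phi\le a^2/300$, the second bracket is at most
\[
\frac a{16}d^2+\frac{17}a|\bm w|^2\le\frac a{16}d^2+\frac a2\|\cm E\|_\F^2+\frac{34\,\xi}a.
\]
Altogether,
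\begin{equation}\label{eq:step}
|\De^+|^2\le\Bigl(1+\frac{\eta a}{16}\Bigr)d^2-\frac{\eta a}2\|\cm E\|_\F^2+2\eta b\|A\De-\cm E\|_\F^2+\frac{34\,\eta\xi}a.
\end{equation}

\medskip
\noindent\textit{Step 3.} (Induction)

\noindent Suppose that $D=\dist(\Th,\Th^*)\le\rho$. Representatives with $d$ close enough to $D$ have $\epsilon\le\sqrt{a/b}/250$. For them, \eqref{eq:linear} gives $2b\|A\De-\cm E\|_\F^2\le ad^2/16$. It also gives $\|\cm E\|_\F\le3D\le\sigma_*/4$, so Proposition \ref{prop:dist} yields $\|\cm E\|_\F^2\ge D^2/2$. Substitute these bounds in \eqref{eq:step} and let $d\to D$. Because the update commutes with changes of representative,
\begin{equation}\label{eq:rec}
\dist(\Th^+,\Th^*)^2\le\Bigl(1-\frac{\eta a}8\Bigr)\dist(\Th,\Th^*)^2+\frac{\eta a}8\cdot\frac{300\,\xi}{a^2}.
\end{equation}
By \eqref{eq:basin}, the right side is a convex combination of two numbers not exceeding $\rho^2$. So every iterate stays within distance $\rho$. Iterating \eqref{eq:rec} and using $\|\cm E\|_\F\le3D$ proves \eqref{eq:rate}.\qed

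\subsection{Proof of Proposition \ref{prop:dist}}\label{sec:prop}

\noindent\textit{Step 1.} (Aligning one factor)

\noindent Consider two factorizations $\bm X=\bm U\bm W$ and $\bm X^*=\bm U^*\bm W^*$ of the same dimensions. Assume that $\bm U^*$ has $k$ orthonormal columns, $\bm W^*$ has rank $k$, and $\|\bm X-\bm X^*\|_\F\le\sigma_k(\bm W^*)/3$. Let $\Pi$ be the orthogonal projection onto the column space of $\bm U$, and choose $\bm Q$ with $\bm U\bm Q=\Pi\bm U^*$. Then
\[
(\bm U\bm Q-\bm U^*)\bm W^*=(\bm I-\Pi)(\bm X-\bm X^*).
\]
Thus $\|(\bm I-\Pi)\bm U^*\|\le1/3$, and Pythagoras' theorem gives $\sigma_k(\bm U\bm Q)^2\ge8/9$. In particular $\bm Q$ is invertible, and
\[
\bm U\bm Q\,(\bm Q^{-1}\bm W-\bm W^*)=\Pi(\bm X-\bm X^*).
\]
The two right sides are orthogonal and sum to $\bm X-\bm X^*$, so
\begin{equation}\label{eq:peel}
\|(\bm U\bm Q-\bm U^*)\bm W^*\|_\F^2+\|\bm Q^{-1}\bm W-\bm W^*\|_\F^2\le\tfrac98\|\bm X-\bm X^*\|_\F^2.
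\end{equation}
Both identities hold column by column, so \eqref{eq:peel} also holds on any subset of the columns.

\medskip
\noindent\textit{Step 2.} (Three applications)

\noindent After each application we pass to the new representative and keep the same letters. First take $\bm X=\bm C[\bm G_1\bm R^\top,\dots,\bm G_n\bm R^\top]$, $\bm U^*=\bm C^*$ and $\bm Q_1=\bm Q$. Here $\bm W^*\bm W^{*\top}=\Sg_C^2$ by \eqref{eq:gram}. With $\bm F_i=\bm G_i\bm R^\top-\bm G_i^*\bm R^{*\top}$, we get
\[
\|(\bm C-\bm C^*)\Sg_C\|_\F^2+\sum_i\|\bm F_i\|_\F^2\le\tfrac98\|\cm E\|_\F^2,\qquad\|\bm F_i\|_\F^2\le\tfrac98\|\bm E_i\|_\F^2.
\]
Next take $\bm X=\bm R[\bm G_1^\top,\dots,\bm G_n^\top]$, $\bm U^*=\bm R^*$ and $\bm Q_2=\bm Q$. The error is at most $\sqrt{9/8}\,\us/4<\us/3$, and
\[
\|(\bm R-\bm R^*)\Sg_R\|_\F^2+\sum_i\|\bm G_i-\bm G_i^*\|_\F^2\le\tfrac98\sum_i\|\bm F_i\|_\F^2,\qquad\|\bm G_i-\bm G_i^*\|_\F^2\le\tfrac98\|\bm F_i\|_\F^2.
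\]
Finally, for each $i$ take $\bm X=(\bm L_{1i}\Sg_i^{-1/2})(\Sg_i^{1/2}\bm L_{2i}^\top)$, $\bm U^*=\bm U_i$, $\bm W^*=\Sg_i\bm V_i^\top$ and $\bm P_i=\Sg_i^{-1/2}\bm Q\Sg_i^{1/2}$. This shows that a change of $\bm P_i$ alone achieves
\begin{equation}\label{eq:slice}
d_i^2\le\tfrac98\|\bm G_i-\bm G_i^*\|_\F^2\qquad\text{whenever }\|\bm G_i-\bm G_i^*\|_\F\le s_i/3.
\end{equation}
In our case $\|\bm G_i-\bm G_i^*\|_\F\le9s_i/32<s_i/3$. Chaining the three bounds and using $(9/8)^3<2$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:wide}}

We repeat the argument with extra weight on one individual. Define
\[
\psi_i=\frac{d^2}{\tau^2}+\frac{d_i^2}{s_i^2},\qquad e_i=\frac{\|\cm E\|_\F^2}{\tau^2}+\frac{\|\bm E_i\|_\F^2}{s_i^2},
\]
and let $\Psi_i(\Th)$ be the infimum of $\psi_i$ over all representatives. The constants in $O(\cdot)$ do not depend on $c$, which we take sufficiently small. In particular, $\tau\le\us$. Call $\Th$ \emph{controlled} if $\dist(\Th,\Th^*)\le60\gamma\tau$ and $\|\bm E_i\|_\F\le60\gamma s_i$ for all $i$. By \eqref{eq:wide}, $\Th^{(0)}$ is controlled.

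\medskip
\noindent\textit{Step 1.} (Controlled points)

\noindent Let $\bm S_i=(\bm C-\bm C^*)\bm G_i^*\bm R^{*\top}+\bm C\bm G_i^*(\bm R-\bm R^*)^\top$, the $i$-th slice of the first two terms of \eqref{eq:tele}. For $d\le\us/16$,
\begin{equation}\label{eq:shared}
\bm E_i=\bm S_i+\bm C(\bm G_i-\bm G_i^*)\bm R^\top,\qquad\|\bm S_i\|_\F\le2\chi s_id/\us=2\gamma s_id/\tau.
\end{equation}
Together with \eqref{eq:core}, this gives $\|\bm E_i\|_\F\le3s_i\sqrt{\psi_i}$ whenever $\sqrt{\psi_i}\le1/16$. Consequently,
\begin{equation}\label{eq:controlled}
\max_i\Psi_i(\Th)\le300\gamma^2\quad\Longrightarrow\quad\Th\text{ is controlled}.
\end{equation}

Now let $\Th$ be controlled, and take any representative with $d=O(\gamma\tau)$. The singular values of $\bm C$ and $\bm R$ are at least $15/16$, so \eqref{eq:shared} gives $\|\bm G_j-\bm G_j^*\|_\F=O(\gamma s_j)$ for all $j$. Make the change of $\bm P_j$ in \eqref{eq:slice} whenever it decreases $d_j$. The resulting representative has $\epsilon=O(\gamma)$, and neither $d$ nor any $\psi_i$ has increased.

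Apply this first to representatives with $d$ approaching $\dist(\Th,\Th^*)$. Then \eqref{eq:linear} gives $\|\cm E\|_\F\le3\dist(\Th,\Th^*)$, and the hypotheses of Proposition \ref{prop:dist} hold. As in Step 3 of Appendix \ref{sec:main}, \eqref{eq:rec} follows. It therefore suffices to show that all iterates are controlled. Proposition \ref{prop:dist} also gives
\begin{equation}\label{eq:Psi}
\Psi_i(\Th)\le2e_i\le\frac{18\dist(\Th,\Th^*)^2}{\tau^2}+\frac{2\|\bm E_i\|_\F^2}{s_i^2}=O(\gamma^2).
\end{equation}
Hence representatives with $\psi_i$ approaching $\Psi_i(\Th)$ have $d=O(\gamma\tau)$, and they too can be chosen with $\epsilon=O(\gamma)$.

\medskip
\noindent\textit{Step 2.} (The iterates remain controlled)

\noindent Fix $i$ and such a representative. The maps $A_3$ and $A_4$ act separately on each individual. Let $A_{[i]}$ be their part for individual $i$, and let $\De_{[i]}=(\bm L_{1i}-\bm L_{1i}^*,\bm L_{2i}-\bm L_{2i}^*)$. The $i$-th slice of the last two terms of \eqref{eq:tele} is $\bm E_i-\bm S_i$, so
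\[
\|A_{[i]}\De_{[i]}-\bm E_i\|_\F\le40\epsilon d_i+\|\bm S_i\|_\F=O(\gamma s_i\sqrt{\psi_i}).
\]
Both assumptions hold individually for the loadings. Thus the derivation of \eqref{eq:step} applies with $(\De,d,A,\cm E,\xi)$ replaced by $(\De_{[i]},d_i,A_{[i]},\bm E_i,\xi_{1i}+\xi_{2i})$. Divide this version by $s_i^2$, divide \eqref{eq:step} by $\tau^2$, and add. By \eqref{eq:linear} and \eqref{eq:wide},
\[
\Psi_i(\Th^+)\le\Bigl\{1+\frac{\eta a}{16}+O(\eta b\gamma^2)\Bigr\}\psi_i-\frac{\eta a}2e_i+34\,\eta a\gamma^2.
\]
Since $b\gamma^2=c^2a$, the factor in braces is at most $1+\eta a/8$. Letting $\psi_i\to\Psi_i(\Th)$ and using $e_i\ge\Psi_i(\Th)/2$, we obtain
\[
\Psi_i(\Th^+)\le\Bigl(1-\frac{\eta a}8\Bigr)\Psi_i(\Th)+\frac{\eta a}8\cdot300\gamma^2.
\]
By \eqref{eq:wide} and \eqref{eq:Psi}, $\Psi_i(\Th^{(0)})\le18\gamma^2$. Induction with \eqref{eq:controlled} now shows that every iterate satisfies $\max_i\Psi_i\le300\gamma^2$ and is controlled.\qed

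\section{Sharpness of the Noise Condition}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $n=m=r=K_1=K_2=1$, $p_1=p_2=2$ and $\bm B^*=\mathrm{diag}(1,0)$. For $\bm E=\bm B-\bm B^*$, put $x=E_{11}$, $y=E_{12}-E_{21}$, $z=E_{12}+E_{21}$ and $v=E_{22}$. For $0<\nu\le1$, define
\[
q=x^2+y^2+(\|\bm E\|_\F-\tfrac14)_+^2,\qquad f=q-\nu z,\qquad F=q+\nu\sqrt{\nu^2+z^2}-\frac{v\det\bm B}{\nu^2(1+\|\bm B\|_\F^2)}.
\]
Let the random loss equal $f$ or $2F-f$ with probability $1/2$ each, and suppose that $f$ is observed. Then $\bm Z=\nabla f$ and $\bm H=\nabla F$.

\medskip
\noindent\textit{Step 1.} (The assumptions)

\noindent On the model $\det\bm B$ vanishes identically. The last term of $F$ therefore has gradient
\[
\bm M=-\frac{v\,\nabla\det\bm B}{\nu^2(1+\|\bm B\|_\F^2)},
\]
and $\Pi_k\bm M=0$ for all $k$. As $\|\nabla z\|_\F^2=2$, we get $\|\Pi_k(\bm Z-\bm H)\|_\F^2\le8\nu^2$. This is Assumption \ref{as:stab} with $\phi=0$ and $\xi=32\nu^2$.

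On the model we also have $\langle\nabla\det\bm B,\bm E\rangle=-v$, so
\[
\langle\bm H,\bm E\rangle=2x^2+2y^2+2\|\bm E\|_\F(\|\bm E\|_\F-\tfrac14)_++\frac{\nu z^2}{\sqrt{\nu^2+z^2}}+\frac{v^2}{\nu^2(1+\|\bm B\|_\F^2)}.
\]
We claim that this is $\gtrsim\|\bm E\|_\F^2=x^2+v^2+(y^2+z^2)/2$. If $\|\bm E\|_\F\ge1/2$, the third term suffices. Otherwise the last term is at least $v^2/(4\nu^2)$, and only $z^2$ remains to be bounded. The fourth term does this if $|z|\le\nu$, and the second does it if $z^2\le2y^2$. In the remaining case, $\det\bm B=0$ gives $z^2/2\le z^2-y^2=4(1+x)v\le6|v|$. Then $|v|\ge\nu|z|/12$, and the last term suffices. This proves the claim.

Since $\|\nabla\det\bm B\|_\F=\|\bm B\|_\F$, the last term is also at least $\nu^2\|\bm M\|_\F^2$. Moreover $\|\bm H-\bm M\|_\F\lesssim\|\bm E\|_\F$. Hence $\langle\bm H,\bm E\rangle\gtrsim\|\bm E\|_\F^2+\nu^2\|\bm H\|_\F^2$, which is Assumption \ref{as:rcg} with $a\asymp1$ and $b\asymp\nu^{-2}$.

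\medskip
\noindent\textit{Step 2.} (Escape)

\noindent The map $\Th\mapsto(x,y,z)$ has a surjective differential at $\Th^*$. Choose $c_0\le1/48$ so that this remains true on the ball $d\le3c_0$. On this ball $\|\bm E\|_\F<1/4$, so $f=x^2+y^2-\nu z$. As a function of $\Th$, it has no critical point there, and its first two derivatives are bounded uniformly in $\nu$. The direction $\bm h=A^\top\bm Z$ is thus continuous, nonzero and uniformly bounded. By \eqref{eq:iso}, the derivative of $f$ along $\bm h$ is
\[
\sum_k\langle\bm Z,J_k\bm h_k\rangle=\sum_k\|J_k\bm h_k\|_\F^2\ge\tfrac9{16}|\bm h|^2.
\]
Since $\eta\lesssim\nu^2$, Taylor's theorem shows that, for small $\nu$, a step from any point with $d\le2c_0$ lowers $f$ by at least $\eta|\bm h|^2/2$. By compactness, this decrease is bounded away from zero for fixed $\nu$ and $\eta$. Every point with $\dist(\Th,\Th^*)\le c_0$ has such a representative, and $f$ is bounded on this set. The iterates must therefore leave it.
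\end{proof}

\end{document}
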